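\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{hp}{Assumption}
\newtheorem{remark}{Remark}

\title{Order Barriers for Stiff Matrix Integrators\\ with Bounded Rank Growth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The low-rank Strang splitting for $\dot X=AX+XA^*+G(t,X)$ treats the stiff part by a flow that preserves the rank, and it can drop to order one when $G$ is incompatible with $A$. We ask how much of this loss is forced by the low-rank format. We study stable one-step and multistep methods given by a fixed formula that applies polynomials, resolvents and exponentials of $\tau A$ to the left and right factors. Order is measured uniformly in the stiffness, on problems that are smooth in time. It is at most one if the method damps infinitely stiff modes, at most two if the method has one step or is $A(\alpha)$-stable for some $\alpha>0$, and at most three in all cases. Each bound is attained, the last one for Hermitian $A$. For tensors with $d$ modes, the best order of such a one-step method on the discrete heat equation is exactly $d/(d-1)$.
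\end{abstract}

\section*{Introduction}

This paper concerns the time integration of
\begin{equation}\label{eq}
\dot X(t)=AX(t)+X(t)A^*+G(t,X(t)),\qquad X(t)\in\mathbb C^{m\times m},
\end{equation}
where $A$ is stiff, typically a discretized elliptic operator, and $G$ is not. The flow $Z\mapsto\ee^{\tau A}Z\ee^{\tau A^*}$ of the linear part acts separately on the two factors of a low-rank matrix, and so it preserves the rank.

Ostermann, Piazzola and Walach \cite{OPW} based a low-rank Lie--Trotter splitting on this fact. Scalone and Guglielmi \cite{SG} proposed the Strang version, with the midpoint BUG integrator \cite{BUG2} for the non-stiff part. Their bound $O(\tau^2(1+|\log\tau|))$ for the splitting error requires the compatibility condition
\begin{equation}\label{comp}
\|AG(t,X(t))+G(t,X(t))A^*\|\le C\qquad\text{uniformly in }m.
\end{equation}
For a Lyapunov equation that violates \eqref{comp}, they observe an order close to one.

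In full rank this defect has several remedies. One can correct the splitting \cite{EO,ACR}, use Crank--Nicolson for the stiff flow \cite{BBV}, or use an exponential integrator \cite{HO}. These remedies apply a resolvent or a $\varphi$-function of the operator $\cA Z=AZ+ZA^*$. Such a function generally maps a rank-one matrix to a matrix of full rank, and low-rank codes approximate it by an inner iteration, see \cite{CV}. This leads to our question: \emph{without \eqref{comp}, which order can a method reach if each step increases the rank only by a bounded factor?}

Order reduction for dimension splitting has been studied for many particular schemes, see \cite{HV,AHHP,GHH}. The barriers of Dahlquist \cite{D} and Sheng \cite{S} cover whole classes of methods, but they concern the classical order. We know of no earlier barrier that is caused by the rank.

We answer the question for all stable methods given by a fixed formula in polynomials, resolvents and exponentials of $\tau A$, with any number of stages and steps. There are three barriers, at orders one, two and three, depending on the behaviour of the method at infinite stiffness (Theorem~\ref{main}). In particular, no one-step formula of this kind that keeps the exact exponential for the homogeneous equation has order above one. All three barriers are attained. Order two is reached with a stiff flow that still preserves the rank, and order three is reached for Hermitian $A$. Both of these results hold for Lipschitz nonlinearities and time-smooth solutions, without \eqref{comp} (Theorem~\ref{attain}).

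Section~\ref{sec:class} defines the methods and the test problems. Section~\ref{sec:analysis} states and proves the main results. Section~\ref{sec:models} treats a fixed smooth source and the extension to tensors.

\section{Integrators with bounded rank growth}\label{sec:class}

We write $\|\cdot\|$ for the Frobenius norm and the operator norm it induces, and $\|\cdot\|_2$ for the spectral norm. The step size is $\tau$, and $t_k=k\tau$. Forward and backward differences in $k$ are denoted by $\Delta$ and $\nabla$. The closed sector $|\arg z|\le\alpha$ is denoted by $\Sigma_\alpha$.

\subsection{The class of methods}

Let $\cF$ be the algebra of finite sums $f(x)=\sum_i r_i(x)\ee^{-c_ix}$ without poles in $(0,\infty)$, where each $r_i$ is rational and either $c_i=0$ or $\re c_i>0$. We call a function \emph{separable} if it has the form
\[
a(x,y)=\sum_{\nu=1}^Nf_\nu(x)\tilde f_\nu(y),\qquad f_\nu,\tilde f_\nu\in\cF.
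\]
The least such $N$ is its \emph{length}. It acts on matrices by
\[
a[Z]=\sum_{\nu=1}^Nf_\nu(-\tau A)\,Z\,\tilde f_\nu(-\tau A^*).
\]
This map can be evaluated on the factors of $Z$, and it multiplies the rank by at most $N$. If $A$ is normal with eigenvalues $-\mu_i$, then in an orthonormal eigenbasis it multiplies the entry $(i,j)$ by $a(\tau\mu_i,\tau\bar\mu_j)$.

\begin{defn}\label{def}
An $\ell$-step method has \emph{bounded rank growth} if, whenever $G=G(t)$ is a polynomial in $t$ and independent of $X$, it takes the form
\begin{equation}\label{method}
X^{k+\ell}+\sum_{i=0}^{\ell-1}a_i[X^{k+i}]=\sum_{j\ge0}\tau^{j+1}b_j[G^{(j)}(t_k)],
\end{equation}
with separable functions $a_i,b_j$ that do not depend on $\tau$, $k$ or $A$. It is \emph{stable} if for all $x,y>0$ the roots of
\[
\rho(\zeta;x,y)=\zeta^\ell+\sum_{i=0}^{\ell-1}a_i(x,y)\zeta^i
\]
lie in the closed unit disc. It is \emph{$A(\alpha)$-stable} if this holds for all nonzero $x,y\in\Sigma_\alpha$.
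\end{defn}

Point values and integrals of $G$ are brought to the form \eqref{method} by Taylor expansion. For the Strang splitting we have $\ell=1$, $a_0=-\ee^{-x}\ee^{-y}$ and $b_j=\ee^{-x/2}\ee^{-y/2}/(j+1)!$. The class also contains extrapolated splittings, splittings with complex times of positive real part, Lawson methods with nodes in $[0,1]$, and methods with approximate matrix factorization. It contains implicit methods whose Sylvester equations are solved by a fixed number of ADI sweeps with shifts proportional to $1/\tau$.

For a stable method, the limit
\[
\rho_\infty(\zeta)=\lim_{x,y\to\infty}\rho(\zeta;x,y)
\]
exists by Lemma~\ref{expansion} below. We denote by $q\ge0$ the multiplicity of $1$ as a root of $\rho_\infty$. A method \emph{damps infinitely stiff modes} if all roots of $\rho_\infty$ lie in the open unit disc. In that case $q=0$.

\subsection{The test problems}

Let $A_m=(m+1)^2\operatorname{tridiag}(1,-2,1)$ be the discrete Dirichlet Laplacian. For a scalar polynomial $g$ and a unit vector $v\in\mathbb R^m$, consider the Lyapunov equation
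\begin{equation}\label{test}
\dot X=A_mX+XA_m+g(t)\,vv^\top,\qquad 0\le t\le1,
\end{equation}
with its polynomial solution $X(t)=-\sum_{j\ge0}g^{(j)}(t)\cA^{-j-1}(vv^\top)$. Since $\|\cA^{-1}\|\le1$, all time derivatives of $X$ are bounded uniformly in $m$ and $v$. There is no initial layer, as in the test equation of Prothero and Robinson \cite{PR}. Condition \eqref{comp}, however, fails.

\begin{defn}
A method has \emph{stiff order} $p>0$ if for every polynomial $g$ there is a constant $C$ such that, with exact starting values,
\[
\max_{k\le n}\|X(t_k)-X^k\|\le C\tau^p\qquad\text{for all }\tau=1/n\text{ and all }m,\ v.
\]
\end{defn}

The BDF methods of order $p\le6$, with exact Sylvester solves, have stiff order $p$. The Strang splitting has stiff order one. Indeed, in each entry of the variation-of-constants formula it replaces the monotone weight $s\mapsto\ee^{-\lambda(t_k-s)}\in[0,1]$ by its midpoint value on every step. The error is therefore at most $\tau\max|g|$.

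\subsection{Two factorized schemes}

The other two barriers are attained by the following schemes for \eqref{eq}. Write $G^k=G(t_k,Y^k)$. The first scheme uses $R=(I-\frac\tau2A)^{-1}$ and the Cayley transform $S=2R-I$:
\begin{equation}\label{S2}
\begin{aligned}
\widetilde Y^{k+1}&=SY^kS^*+\tau RG^kR^*,\\
Y^{k+1}&=SY^kS^*+\tfrac\tau2R\bigl(G^k+G(t_{k+1},\widetilde Y^{k+1})\bigr)R^*.
\end{aligned}
\end{equation}
For the second, let $\cB Z=AZA^*$, $\beta=6/11$ and $D=\nabla+\frac12\nabla^2+\frac13\nabla^3$:
\begin{equation}\label{S3}
DY^k-\tau\cA Y^k+\beta\tau^2\cB\nabla^2Y^k=\tau\bigl(3G^{k-1}-3G^{k-2}+G^{k-3}\bigr).
\end{equation}
The unknown enters \eqref{S3} as $\beta^{-1}(I-\beta\tau A)Y^k(I-\beta\tau A)^*$. Hence both schemes have bounded rank growth.

The formulas are of known type. Scheme \eqref{S2} is a variant of the modified Douglas methods, whose second-order convergence for linear problems is studied in \cite{HV,AHHP}. Scheme \eqref{S3} is BDF3 with the second-difference factorization of Douglas and Kim \cite{DK}; see also \cite{BC}. What we need here are error bounds for \eqref{eq} that involve only time derivatives.

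\section{Full order analysis}\label{sec:analysis}

\subsection{The main results}

\begin{theorem}[Order barriers]\label{main}
Consider a stable method with bounded rank growth, and set
\begin{enumerate}[label=(\roman*)]
\item $p=1$ if $q=0$;
\item $p=2$ if $q=1$, or if $q\ge2$ and the method is $A(\alpha)$-stable for some $\alpha>0$;
\item $p=3$ otherwise.
\end{enumerate}
Then its stiff order is at most $p$. More precisely, let $g(t)=t^q/q!$. There are $c,C,\tau_0>0$ such that, for every $\tau=1/n\le\tau_0$ and $m\ge C\tau^{-p/2}$, some unit vector $v$ in \eqref{test} gives
\[
\max_{1/2<t_k\le1}\|X(t_k)-X^k\|\ge c\,\tau^p
\]
for all starting values. For this $v$ the exact solution has rank at most two.
\end{theorem}

\begin{remark}
Every one-step method has $q\le1$. If it uses the exact flow when $G=0$, then $q=0$, however the source is treated. Part (ii) is not a consequence of Dahlquist's barrier, since $\alpha$ may be arbitrarily small: with exact Sylvester solves, BDF6 is $A(\alpha)$-stable and has stiff order six.
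\end{remark}

The next result restricts the rank-preserving flows that can replace the exponential.

\begin{prop}\label{flows}
Suppose that a stable one-step method with bounded rank growth has $a_0(x,y)=-s(x)s(y)$, with $s\in\cF$, and stiff order greater than one. Then $s$ is rational and $s(x)s(-x)=1$.
\end{prop}

For one-step methods the first two barriers have a quantitative form. It allows nonlinear steps, truncation, and any dependence of the step on $\tau$ and $A$. Let $d_K(Z)$ be the distance from $Z$ to the matrices of rank at most $K$.

\begin{theorem}[Barriers for a single step]\label{single}
Let $K\ge1$ be an integer, $M\ge1$, $0<\tau\le1$ and $\kappa=\ee^{-2\pi\sqrt K}/(2(K+1)^2)$. There are a real diagonal matrix $A\le-I$ and a rank-one matrix $Q$ with $\|Q\|=1$ such that the following holds. Let $X$ be the polynomial solution of \eqref{eq} with $G$ as below, let $Y^0,Y^1$ be any matrices, and put $e=\max_{k=0,1}\|X(t_k)-Y^k\|$.
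\begin{enumerate}[label=(\roman*)]
\item If $G=Q$ and $d_K(Y^1)\le M\|\ee^{\tau A/2}Y^0\ee^{\tau A/2}\|$, then $e\ge\kappa^2\tau/(4M)$.
\item If $G=tQ$ and $d_K(Y^1)\le M\|Y^0\|$, then $e\ge\kappa^2\tau^2/(4M^2)$.
\end{enumerate}
\end{theorem}

\begin{remark}
The scheme of \cite{SG}, including the BUG step and the truncation, satisfies the hypothesis of (i) with $K=M=1$. Its Galerkin step adds a matrix of rank at most one, and neither the truncation nor the last half-step increases $d_1$. The hypothesis of (ii) holds for every step $\Psi$ with Lipschitz constant $M$ and $\operatorname{rank}\Psi(0)\le K$, even if an SVD truncation follows. For fixed $M$, gaining a positive power of $\tau$ in either case requires $K\ge c|\log\tau|^2$. This is also the length of the exponential sums used to approximate $\cA^{-1}$ to such an accuracy \cite{Gr}.
\end{remark}

For the upper bounds we return to the nonlinear equation on $[0,T]$.

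\begin{hp}\label{ass}
For a given $p\in\{2,3\}$:
\begin{enumerate}[label=(\textit{\alph*})]
\item $A$ is invertible, and the numerical range of $-A$ lies in $\Sigma_\alpha$ for some $\alpha<\pi/2$.
\item $\|G(t,Z_1)-G(t,Z_2)\|\le L\|Z_1-Z_2\|$ for all $t,Z_1,Z_2$.
\item $X\in C^{p+1}[0,T]$ and $G(\cdot,X(\cdot))\in C^p[0,T]$, and their derivatives up to these orders are bounded by $B$.
\end{enumerate}
\end{hp}

\begin{theorem}[The barriers are attained]\label{attain}
Let the starting values have errors at most $\delta$, and let each computed matrix be truncated with an error at most $\theta$.
\begin{enumerate}[label=(\roman*)]
\item Scheme \eqref{S2} is $A(\pi/2)$-stable. Under Assumption~\ref{ass} with $p=2$,
\[
\|X(t_n)-Y^n\|\le C(\tau^2+\delta+\theta/\tau),\qquad t_n\le T.
\]
\item Scheme \eqref{S3} is stable. Under Assumption~\ref{ass} with $p=3$ and $A=A^*$,
\[
\|X(t_n)-Y^n\|\le C(\tau^3+\delta/\tau+\theta/\tau^2),\qquad t_n\le T.
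\]
\end{enumerate}
The constant $C$ depends only on $\alpha$, $L$, $B$ and $T$. In particular, the two schemes have stiff orders two and three.
\end{theorem}

\subsection{Detailed proofs}

The proof of Theorem~\ref{main} has two parts. First, stability forces the roots of $\rho$ that tend to $1$ to do so quickly. Second, once these roots are much closer to $1$ than $\tau$, an accurate method must reproduce the kernel $1/(x+y)$ by a linear combination of $b_0,\dots,b_q$. This is impossible because Cauchy matrices are nonsingular.

\subsubsection{The characteristic roots at infinite stiffness}

\begin{lemma}\label{expansion}
Let $a$ be separable and bounded on $(0,\infty)^2$. There are $\alpha_0>0$ and constants $a^\infty,a',a''$ such that, for large $x,y\in\Sigma_{\alpha_0}$,
\[
a(x,y)=a^\infty+a'/x+a''/y+O(|x|^{-2}+|y|^{-2}).
\]
\end{lemma}

\begin{proof}
In a shortest representation of $a$, the functions $\tilde f_\nu$ are linearly independent. Each $f_\nu$ is therefore a linear combination of finitely many sections $a(\cdot,y_i)$ with $y_i>0$, and so it is bounded on $(0,\infty)$. Its terms with $\re c_i>0$ decay exponentially in a small sector. Its remaining rational part must then be bounded at infinity, and so has an expansion in powers of $1/x$. The same holds for $\tilde f_\nu$. Multiplying the expansions gives the claim.
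\end{proof}

The coefficients of a monic polynomial with all roots in the unit disc are bounded in terms of its degree. Hence the lemma applies to the coefficients $a_i$ of a stable method. Write
\[
\rho(\zeta;x,y)=\sum_{i=0}^\ell\rho_i(x,y)(\zeta-1)^i,\qquad \gamma=\rho_\infty^{(q)}(1)/q!\ne0.
\]
The functions $\rho_i$ are bounded as well.

\begin{lemma}\label{roots}
For a stable method with bounded rank growth, all large $\Lambda$ and all $x,y\ge\Lambda$,
\[
|\rho_q-\gamma|\le C\Lambda^{-1},\qquad|\rho_i|\le C\Lambda^{-\sigma(q-i)}\quad(i<q),
\]
with $\sigma=1/2$. If $q=1$, or if the method is $A(\alpha)$-stable for some $\alpha>0$, this holds with $\sigma=1$.
\end{lemma}

The square-root splitting of a multiple root under stable perturbations is a known phenomenon, see \cite{BO}.

\begin{proof}
The first bound follows from Lemma~\ref{expansion}. Let $q\ge1$, and put $x=\Lambda\xi$, $y=\Lambda\xi'$. All estimates below are uniform in $\xi,\xi'\ge1$.

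Take a small circle $\Gamma$ about $1$ whose closed disc contains no other root of $\rho_\infty$. For large $\Lambda$ it encloses exactly $q$ roots $1+w_1,\dots,1+w_q$ of $\rho$. The power sums
\[
P_j=\sum_{i=1}^qw_i^j=\frac1{2\pi\mathrm i}\oint_\Gamma(\zeta-1)^j\frac{\partial_\zeta\rho}{\rho}\,\mathrm d\zeta,\qquad j=1,2,
\]
are analytic functions of the coefficients of $\rho$, and they vanish at $\rho_\infty$. By Lemma~\ref{expansion},
\begin{equation}\label{power}
P_j=\pi_j/\Lambda+O(|\Lambda|^{-2}),
\end{equation}
where $\pi_j=\pi_j(\xi,\xi')$ is bounded. Stability gives $|1+w_i|\le1$, that is, $|w_i|^2\le-2\re w_i$. In particular all $\re w_i\le0$, and we obtain
\begin{equation}\label{half}
|\re w_i|\le|P_1|=O(|\Lambda|^{-1}),\qquad|w_i|=O(|\Lambda|^{-1/2}).
\end{equation}
If $q=1$, then $w_1=P_1=O(\Lambda^{-1})$.

Now let the method be $A(\alpha)$-stable, where we may assume that $\alpha$ is small. Then \eqref{power} and \eqref{half} hold for all large complex $\Lambda\in\Sigma_\alpha$. By \eqref{half},
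\[
\im P_2=2\sum_i\re w_i\,\im w_i=O(|\Lambda|^{-3/2}).
\]
Comparison with \eqref{power} shows that $\im(\pi_2\ee^{-\mathrm i\varphi})=0$ for all $|\varphi|\le\alpha$. Hence $\pi_2=0$, and
\[
\sum_i|w_i|^2=2\sum_i(\re w_i)^2-\re P_2=O(|\Lambda|^{-2}).
\]

In every case $|w_i|\le C\Lambda^{-\sigma}$. Finally, $\rho$ is the product of $\prod_i(\zeta-1-w_i)$ and a polynomial with bounded coefficients. Expanding in powers of $\zeta-1$ gives the second bound.
\end{proof}

\subsubsection{The error caused by slow roots}

Fix $\lambda,\lambda'>0$, and let $u$ be the polynomial solution of $\dot u=-(\lambda+\lambda')u+g$. Let $(u^k)$ solve the scalar version of \eqref{method} with source $g$ and $(x,y)=(\tau\lambda,\tau\lambda')$. The error $e^k=u(t_k)-u^k$ satisfies
\begin{equation}\label{defect}
\sum_{i=0}^\ell\rho_i\Delta^ie^k=\sum_{i=0}^\ell\rho_i\Delta^iu(t_k)-\sum_{j\ge0}\tau^{j+1}b_j\,g^{(j)}(t_k).
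\end{equation}
We define
\[
\eta(\lambda,\lambda')=\inf\Bigl(\tau\sum_{1/2<t_k\le1}|e^k|^2\Bigr)^{1/2},
\]
where the infimum is over all starting values.

\begin{prop}\label{slow}
Consider a stable method with bounded rank growth. Let $g=t^q/q!$, and let $K$ be the sum of the lengths of $b_0,\dots,b_q$. There are $\epsilon,c,\tau_0>0$ with the following property. Let $\tau\le\tau_0$, $\Omega\ge1$ and
\[
\lambda_i,\lambda_i'\in W_i:=[16^i\Omega,\ 4\cdot16^i\Omega],\qquad i=0,\dots,K.
\]
Suppose that at all points $(\tau\lambda_i,\tau\lambda_j')$,
\begin{equation}\label{cond}
|\rho_q-\gamma|\le\epsilon,\qquad|\rho_\nu|\le\epsilon\,\tau^{q-\nu}\quad(\nu<q).
\end{equation}
Then $\sum_{i,j=0}^K\eta(\lambda_i,\lambda_j')^2\ge c\,\Omega^{-2}$.
\end{prop}

\begin{proof}
Below, $\epsilon\le1$, and the constants depend only on the method. Fix a nonzero function $\phi\ge0$ in $C_c^\infty(\frac12,1)$, and define the average
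\[
\langle w\rangle=\sum_k\phi(t_k)w^k\Big/\sum_k\phi(t_k).
\]
We average \eqref{defect} at one of the points $(\tau\lambda,\tau\lambda')=(\tau\lambda_i,\tau\lambda'_j)$ and treat its three sums in turn.

For small $\tau$ and $\nu\le\ell$, summation by parts moves $\Delta^\nu$ onto $\phi$ without boundary terms. By the Cauchy--Schwarz inequality,
\[
|\langle\Delta^\nu e\rangle|\le C\tau^\nu\Bigl(\tau\sum_{1/2<t_k\le1}|e^k|^2\Bigr)^{1/2}.
\]
Moreover $|\rho_\nu|\tau^\nu\le C\tau^q$ for every $\nu$. This follows from \eqref{cond} if $\nu<q$, and from the boundedness of $\rho_\nu$ otherwise.

Next, $u=\sum_{j\le q}(-1)^j(\lambda+\lambda')^{-j-1}g^{(j)}$. Hence
\[
\Delta^qu=\frac{\tau^q}{\lambda+\lambda'},\qquad
|\Delta^\nu u|\le\frac{C\tau^\nu}{\lambda+\lambda'}\quad(\nu<q),\qquad
\Delta^\nu u=0\quad(\nu>q).
\]

The average of the last sum is $\tau^qb(\tau\lambda,\tau\lambda')$, where $b=\sum_{j\le q}\tau^{j+1-q}\langle g^{(j)}\rangle b_j$. For each $\tau$, the function $b$ has length at most $K$.

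Dividing by $\tau^q$, using \eqref{cond} and taking the infimum over the starting values, we find
\begin{equation}\label{key}
\Bigl|\frac{\gamma}{\lambda_i+\lambda_j'}-b(\tau\lambda_i,\tau\lambda_j')\Bigr|\le\frac{C\epsilon}{\Omega}+C\eta(\lambda_i,\lambda_j').
\end{equation}
The matrix $\bigl(b(\tau\lambda_i,\tau\lambda'_j)\bigr)$ has size $K+1$ and rank at most $K$. On the other hand, the windows $W_i$ are disjoint. The Cauchy matrices $\bigl(\Omega/(\lambda_i+\lambda_j')\bigr)$ therefore form a compact set of nonsingular matrices, and this set does not depend on $\Omega$. Their smallest singular values have a lower bound $c_K>0$. Thus \eqref{key} gives
\[
\frac{|\gamma|c_K}{\Omega}\le\frac{C\epsilon}{\Omega}+C\Bigl(\sum_{i,j}\eta(\lambda_i,\lambda_j')^2\Bigr)^{1/2}.
\]
The claim follows for sufficiently small $\epsilon$.
\end{proof}

\subsubsection{Proof of Theorem \ref{main}}

Put $\Omega=M\tau^{-p}$ and $\Lambda=\tau\Omega$, with a constant $M\ge\pi^2$. In case (i) we have $\Lambda=M$, and the second condition in \eqref{cond} is void. In cases (ii) and (iii), Lemma~\ref{roots} holds with $\sigma=1/(p-1)$, so that $\Lambda^{-\sigma}=M^{-\sigma}\tau$. In all cases, \eqref{cond} holds for all $x,y\ge\Lambda$ once $M$ is large enough. We fix such an $M$, independently of $\tau$.

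The eigenvalues of $-A_m$ are $\mu_j=4(m+1)^2\sin^2\frac{j\pi}{2(m+1)}$. They satisfy
\[
\mu_1<\pi^2,\qquad\mu_{j+1}\le4\mu_j,\qquad\mu_m\ge2(m+1)^2.
\]
Hence every window $W_i$ contains an eigenvalue as soon as $2(m+1)^2\ge16^K\Omega$. This holds for $m\ge C\tau^{-p/2}$.

Let $\hat v_j$ be the coordinates of $v$ in an orthonormal eigenbasis of $A_m$. In this basis, \eqref{method} and \eqref{test} decouple into scalar problems with sources $\hat v_i\hat v_jg$. For any starting values,
\begin{equation}\label{modes}
\max_{1/2<t_k\le1}\|X(t_k)-X^k\|^2\ \ge\ \tau\!\!\sum_{1/2<t_k\le1}\!\!\|X(t_k)-X^k\|^2\ \ge\ \sum_{i,j}\hat v_i^2\hat v_j^2\,\eta(\mu_i,\mu_j)^2.
\end{equation}
By Proposition~\ref{slow}, some pair of eigenvalues has $\eta(\mu_i,\mu_j)\ge c/\Omega$. Take for $v$ the normalized sum of the corresponding eigenvectors. Then $\hat v_i\hat v_j\ge1/2$, and \eqref{modes} gives the lower bound $c\tau^p$. The range of $X(t)$ lies in the span of these eigenvectors, so its rank is at most two. \qed

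\subsubsection{Proof of Proposition \ref{flows}}

We first show that a stable method with bounded rank growth and stiff order $p>1$ satisfies
\begin{equation}\label{steady}
(x+y)\,b_0(x,y)=\rho(1;x,y),\qquad x,y>0.
\end{equation}
Take $g=1$, so that $u=\tau/(x+y)$. Let $(x,y)=(\tau\mu_i,\tau\mu_j)$, and choose $v$ as in the previous proof. Then $|e^k|\le C\tau^p$, and \eqref{defect} gives
\[
\bigl|\rho(1;x,y)/(x+y)-b_0(x,y)\bigr|\le C\tau^{p-1}.
\]
Letting $m\to\infty$, we obtain this bound at all points $\tau\pi^2(i^2,j^2)$. As $\tau\to0$, such points approach any given point of $(0,\infty)^2$. This proves \eqref{steady}.

In the setting of the proposition, \eqref{steady} reads $(x+y)b_0(x,y)=1-s(x)s(y)$. The sections $b_0(\cdot,y)$ span a finite-dimensional space. Hence there are finitely many distinct $y_i>0$ and numbers $c_i$, not all zero, with
\[
\sum_i\frac{c_i}{x+y_i}=s(x)\sum_i\frac{c_i\,s(y_i)}{x+y_i}.
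\]
The left-hand side is a nonzero rational function, so $s$ is rational. Functions in $\cF$ are meromorphic with finitely many poles. Therefore \eqref{steady} extends to all complex $x$ and $y$ outside a finite set. Setting $y=-x$ gives $s(x)s(-x)=1$. \qed

\subsubsection{Proof of Theorem \ref{single}}

Let $h=\pi/\sqrt K$, $\xi_i=\ee^{ih}$ for $i=0,\dots,K$, and $H=\bigl(1/(\xi_i+\xi_j)\bigr)$. The matrix $H$ is positive definite. Cauchy's determinant formula gives
\[
(H^{-1})_{ii}=2\xi_i\prod_{j\ne i}\coth^2\frac{|i-j|h}{2}\le2\ee^{Kh+\pi^2/h}=2\ee^{2\pi\sqrt K},
\]
where we used $\sum_{k\ge1}\log\coth(kh/2)\le h^{-1}\int_0^\infty\log\coth(t/2)\,\mathrm dt=\pi^2/(4h)$. It follows that $d_K(H)\ge1/\operatorname{tr}H^{-1}\ge(K+1)\kappa$.

Set $\Lambda=M/\kappa$ and $A=-(\Lambda/\tau)\operatorname{diag}(\xi_i)$, and let all entries of $Q$ equal $1/(K+1)$. The matrix $N=-\cA^{-1}Q=\tau H/(\Lambda(K+1))$ satisfies
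\[
d_K(N)\ge\frac{\kappa\tau}{\Lambda},\qquad\|N\|\le\frac{\tau}{2\Lambda},\qquad\|\cA^{-1}N\|\le\frac{\tau^2}{4\Lambda^2}.
\]
In case (i) we have $X(t)=N$ and $M\|\ee^{\tau\cA/2}\|=M\ee^{-\Lambda}\le\kappa$. Therefore
\[
\frac{\kappa\tau}{\Lambda}\le e+d_K(Y^1)\le e+\kappa\Bigl(e+\frac{\tau}{2\Lambda}\Bigr).
\]
In case (ii) we have $X(t)=tN+\cA^{-1}N$. Therefore
\[
\frac{\kappa\tau^2}{\Lambda}\le d_K(\tau N)\le\|\cA^{-1}N\|+e+M\|Y^0\|\le2M\Bigl(e+\frac{\tau^2}{4\Lambda^2}\Bigr).
\]
Inserting $\Lambda=M/\kappa$ gives both claims. \qed

\subsubsection{Proof of Theorem \ref{attain}}

Both schemes have a defect that contains the unbounded operator $\cB$. The next lemma controls it by time derivatives.

\begin{lemma}\label{mixed}
Under Assumption~\ref{ass}, the function $V(t)=\cA^{-1}\cB X(t)$ satisfies $\|V^{(j)}\|\le2B/\cos^2\alpha$ for $1\le j\le p$.
\end{lemma}

\begin{proof}
We use von Neumann's inequality for matrix-valued functions, a consequence of the Sz.-Nagy dilation theorem \cite{Pa}. It states that if $J+J^*\ge0$ and $F$ is a rational matrix function with $\|F(w)\|_2\le c$ for $\re w\ge0$, then the block matrix $(F_{ij}(J))$ has spectral norm at most $c$.

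Identify $\cA_1Z=AZ$ with $A\otimes I$, and $\cA_2Z=ZA^*$ with $I\otimes\bar A$. By (\textit a), the function $F(w)=w(wI-A)^{-1}$ is bounded by $1/\cos\alpha$ for $\re w\ge0$. The choice $J=-\bar A$ gives $\|\cA_2\cA^{-1}\|\le1/\cos\alpha$. By symmetry, the same bound holds for $\cA_1\cA^{-1}$. The claim now follows from
\[
V=(\cA_1\cA^{-1})(\cA_2\cA^{-1})\bigl(\dot X-G(t,X)\bigr).\qedhere
\]
\end{proof}

Below, $X_k=X(t_k)$, $G_k=G(t_k,X_k)$ and $E^k=X_k-Y^k$.

\begin{proof}[Proof of part (i)]
The characteristic root is $\frac{2-x}{2+x}\cdot\frac{2-y}{2+y}$, which gives $A(\pi/2)$-stability. By (\textit a), the maps $\cR Z=RZR^*$ and $\cS Z=SZS^*$ are contractions. They satisfy
\[
\cR^{-1}=I-\tfrac\tau2\cA+\tfrac{\tau^2}4\cB,\qquad\cS-I=\tau\cR\cA.
\]
The trapezoidal rule gives $\Delta X_k=\frac\tau2\cA(X_k+X_{k+1})+\frac\tau2(G_k+G_{k+1})+O(\tau^3)$. Consequently
\begin{equation}\label{loc}
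X_{k+1}=\cS X_k+\tfrac\tau2\cR(G_k+G_{k+1})+(\cS-I)Z_k+O(\tau^3),\qquad Z_k=\tfrac\tau4\Delta V(t_k),
\end{equation}
for $k<n$. Put $Z_n=Z_{n-1}$. By Lemma~\ref{mixed}, $Z_k=O(\tau^2)$ and $\Delta Z_k=O(\tau^3)$. In particular \eqref{loc} implies $\|X_{k+1}-\widetilde Y^{k+1}\|\le C(\|E^k\|+\tau^2+\theta)$.

We absorb the term $(\cS-I)Z_k$ into the error, as in \cite{HV,AHHP}. The matrices $\widehat E^k=E^k+Z_k$ satisfy
\[
\widehat E^{k+1}=\cS\widehat E^k+\Delta Z_k+O\bigl(\tau\|E^k\|+\tau^3+\theta\bigr).
\]
Thus $\|\widehat E^{k+1}\|\le(1+C\tau)\|\widehat E^k\|+C(\tau^3+\theta)$, and the discrete Gronwall lemma gives the bound.
\end{proof}

Scheme \eqref{S3} has $\rho_\infty=\zeta(\zeta-1)^2$, so its recursion is not uniformly power bounded. We use an energy estimate that distinguishes three kinds of perturbation.

\begin{lemma}\label{energy}
Let $z,\omega>0$, let $e^k=h^k=0$ for $k\le2$, and suppose that
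\[
De^k+ze^k+\omega\nabla^2e^k=f^k+zh^k+\omega r^k,\qquad k\ge3.
\]
Then, with all sums taken over $3\le k\le n$,
\[
|e^n|\le3\Bigl(n\sum|f^k|^2\Bigr)^{1/2}+4\sum|\nabla h^k|+2n\sum|r^k|.
\]
\end{lemma}

\begin{proof}
Put $w^k=\nabla e^k$, so that $De^k=\frac{11}6w^k-\frac76w^{k-1}+\frac13w^{k-2}$. Multiply the equation by $\bar w^k$, take real parts and sum. We use $\frac{11}6-\frac76-\frac13=\frac13$, and the inequality $\re(y^k\overline{\nabla y^k})\ge\frac12\nabla|y^k|^2$ for $y=e$ and $y=w$. For every $n$ this gives
\[
\tfrac13\sum|w^k|^2+\tfrac z2|e^n|^2+\tfrac\omega2|w^n|^2\le\re\sum(f^k+zh^k+\omega r^k)\bar w^k.
\]
By linearity we may treat the three sources separately. For $f$, the first term on the left gives $\sum|w^k|^2\le9\sum|f^k|^2$. For $h$, summation by parts bounds the right-hand side by $2z\max_{k\le n}|e^k|\sum|\nabla h^k|$, and the second term gives $\max_{k\le n}|e^k|\le4\sum|\nabla h^k|$. For $r$, the third term gives $\max_{k\le n}|w^k|\le2\sum|r^k|$. In the first and last cases we conclude with $e^n=\sum w^k$.
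\end{proof}

\begin{proof}[Proof of part (ii)]
In an eigenbasis of $A$, each entry of \eqref{S3} has the form in Lemma~\ref{energy}, with $z=x+y$ and $\omega=\beta xy$. By the lemma, the response to a single impulse is $O(\sqrt n)$. Its generating function therefore has no pole in the open unit disc, which proves stability.

Extend the errors $E^k$, $k\ge3$, by zero to $k\le2$, and move the starting errors to the right-hand side. We have $DX_k=\tau\dot X(t_k)+O(\tau^4)$ and $\nabla^3G_k=O(\tau^3)$. A truncation error $T^k$ in $Y^k$ enters the equation as $(\beta^{-1}-\tau\cA+\beta\tau^2\cB)T^k$. Since $\cB X=\cA V$, we obtain
\[
DE^k-\tau\cA E^k+\beta\tau^2\cB\nabla^2E^k=F^k-\tau\cA H^k+\beta\tau^2\cB U^k,
\]
where
\begin{align*}
\|F^k\|&\le C\Bigl(\tau^4+\theta+\delta_k+\tau\sum_{i=1}^3\|E^{k-i}\|\Bigr),\\
H^k&=-\beta\tau\nabla^2V(t_k)+O(\theta),\qquad\|U^k\|\le C(\theta+\delta_k).
\end{align*}
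Here $\delta_k=\delta$ for $k\le5$, and $\delta_k=0$ otherwise. With $H^2=0$, Lemma~\ref{mixed} gives $\sum\|\nabla H^k\|\le C(\tau^3+\theta/\tau)$. We apply Lemma~\ref{energy} to each entry and use Minkowski's inequality. Since $n\tau\le T$, the result is
\[
\|E^n\|^2\le C\bigl(\tau^3+\delta/\tau+\theta/\tau^2\bigr)^2+C\tau\sum_{k<n}\|E^k\|^2.
\]
The discrete Gronwall lemma completes the proof.
\end{proof}

\subsection*{Implementation and scope}

Each of the schemes \eqref{S2} and \eqref{S3} needs a single factorization of a shifted matrix $A$. In \eqref{S2} the stiff flow does not increase the rank, and the rank grows only by that of the two values of $G$. The tolerances $\theta=\tau^3$ and $\theta=\tau^5$ preserve the respective orders. We give no a priori bound for the resulting ranks. Neither scheme damps infinitely stiff modes, as Theorem~\ref{main}(i) requires, and Theorem~\ref{attain} does not cover initial layers.

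Theorem~\ref{main} concerns fixed formulas. It does not apply to methods that project the stiff operator onto data-dependent bases, or that iterate to a tolerance. Nor does it exclude higher orders on problems with more spatial regularity.

\section{Two model problems}\label{sec:models}

\subsection{The heat equation with a spatially constant source}

The vector $v$ in Theorem~\ref{main} depends on $\tau$. A barrier remains for the fixed vector $v=m^{-1/2}(1,\dots,1)^\top$. Then \eqref{test} is a scaled discretization of $\partial_tu=\partial_x^2u+\partial_y^2u+g(t)$ on the unit square with homogeneous Dirichlet conditions, and $\|\cdot\|$ corresponds to the discrete $L^2$ norm.

\begin{cor}
In the setting of Theorem~\ref{main}, let $v=m^{-1/2}(1,\dots,1)^\top$. For every small $\tau=1/n$, all sufficiently large $m$ and all starting values,
\[
\max_{1/2<t_k\le1}\|X(t_k)-X^k\|\ge c\,\tau^{3p/2}.
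\]
\end{cor}

\begin{proof}
Let $\Omega=M\tau^{-p}$ as before. As $m\to\infty$, we have $\mu_j\to\pi^2j^2$, and $\hat v_j^2\to8/(\pi j)^2$ for odd $j$. For small $\tau$ and large $m$, the measure with mass $\hat v_j^2$ at $\mu_j$ therefore gives each window $W_i$ a mass of at least $c\,\Omega^{-1/2}$.

Draw all $\lambda_i$ and $\lambda_i'$ independently from the normalized restrictions of this measure to the windows $W_i$. Taking expectations in Proposition~\ref{slow} gives
\[
c\,\Omega^{-2}\le C\,\Omega\sum_{i,j}\hat v_i^2\hat v_j^2\,\eta(\mu_i,\mu_j)^2.
\]
The claim follows from \eqref{modes}.
\end{proof}

\subsection{The heat equation in $d$ dimensions}

Now let $X$ be a tensor with $d\ge2$ modes, let $\cA$ be the Kronecker sum of $d$ copies of $A_m$, and let the source be $g(t)v^{\otimes d}$. Separable functions are finite sums of products $f_1(x_1)\cdots f_d(x_d)$ with $f_i\in\cF$. The definitions of bounded rank growth, stability and stiff order are otherwise unchanged.

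\begin{theorem}\label{tensor}
The largest stiff order of a stable one-step method with bounded rank growth is $d/(d-1)$. It is attained by the Douglas method.
\end{theorem}

\begin{proof}
Write $z=x_1+\dots+x_d$.

\emph{Barrier.} Suppose that the stiff order exceeds one. To select an entry, we take for $v$ the normalized sum of at most $d$ distinct eigenvectors. That entry of $v^{\otimes d}$ is then at least $d^{-d/2}$. The proof of \eqref{steady} now gives $zb_0=\rho_0$, and stability gives $|\rho_0|\le2$.

Let $V_i$ be the finite-dimensional span of the sections of $b_0$ in the variable $x_i$. Then $b_0\in V_1\otimes\dots\otimes V_d$. Each section is bounded by $2/x_i$, so every element of $V_i$ is $O(1/x_i)$. Hence
\[
|b_0|\le\frac{C}{x_1\cdots x_d},\qquad\text{and so}\qquad|\rho_0|\le C\Lambda^{1-d}\quad\text{if all }x_i\ge\Lambda.
\]
Since $\rho_1=1$, condition \eqref{cond} holds with $q=\gamma=1$ if we take $\Omega=M\tau^{-d/(d-1)}$ with $M$ large, and $\Lambda=\tau\Omega$.

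For large $m$, fix $x_3,\dots,x_d$ at $\tau\mu$, where $\mu\in W_0$ is an eigenvalue. The proof of Proposition~\ref{slow} applies with $\lambda_i+\lambda_j'$ replaced by $\lambda_i+\lambda'_j+(d-2)\mu$, because the corresponding Cauchy matrices again form a compact nonsingular family. Some entry therefore has an error of at least $c/\Omega$, and the stiff order is at most $d/(d-1)$.

\emph{Attainment.} With $\Pi=\prod_i(1+x_i/2)$, each entry of the Douglas method reads
\[
\Pi\,\Delta u^k=-zu^k+\tfrac\tau2\bigl(g(t_k)+g(t_{k+1})\bigr).
\]
This method has bounded rank growth, and its root $\zeta=1-z/\Pi$ lies in $(-1,1)$. By the trapezoidal rule,
\[
e^{k+1}=\zeta e^k+\frac{\Pi-1-z/2}{\Pi}\,\Delta u(t_k)+O(\tau^3).
\]
All derivatives of the polynomial solution $u$ are $O(\tau/z)$. Hence the size and the total variation of the sequence $\Delta u(t_k)$ are $O(\tau^2/z)$. Moreover,
\[
\Bigl|\sum_{j<k}\zeta^j\Bigr|\le\min\{n,\,2\Pi/z\},\qquad0\le\Pi-1-z/2\le Cz^2(1+z)^{d-2}.
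\]
Summation by parts gives
\[
|e^k|\le C\tau^2\bigl(1+\min\{n/z,\ (1+z)^{d-2}\}\bigr)\le C\tau^2n^{(d-2)/(d-1)}=C\tau^{d/(d-1)},
\]
where the second inequality follows by comparing $z$ with $n^{1/(d-1)}$. This bound is uniform over the entries, and $\|v^{\otimes d}\|=1$.
\end{proof}

\section*{Conclusion}

The order reduction observed in \cite{SG} is shared by every one-step formula with bounded rank growth that keeps the exact stiff flow. Within the class of Definition~\ref{def}, a stable method can exceed order one only by giving up the damping of infinitely stiff modes. Order two is then reachable with a rank-preserving stiff flow. Order three requires several steps and excludes stability in any sector, and no higher order is possible. In three or more dimensions, even order two is out of reach for stable one-step formulas of this class.

\end{document}
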